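\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{mdl}{Model}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\PT}{\mathcal P_{\mathcal T}}
\newcommand{\PTp}{\mathcal P_{\mathcal T^\perp}}
\newcommand{\Mh}{\widehat M}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\nuc}[1]{\|#1\|_{\rm nuc}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\qn}[1]{\|#1\|_{(q)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\row}{{\rm row}}
\newcommand{\col}{{\rm col}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ed}{ed}

\title{Local Repair Approach for Matrix Completion:\\ The Sharp Error Exponent of Nuclear Norm Minimization}
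\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a technique, local repair of dual certificates, for analyzing nuclear norm minimization (NNM) at sampling rates that may be far too low for exact matrix completion. Let a $\mu$-incoherent $d$-by-$d$ matrix of rank $r$ and unit operator norm be observed at rate $p=\lambda\mu r/d$. We prove that once $\lambda\gtrsim\log(2r)$, the squared Frobenius error of every NNM solution is at most a universal constant times the total leverage of the rows and columns that fail a simple local test.

It follows that the worst-case mean squared error of NNM is $e^{-(1+o(1))\lambda}$ for $\log(2r)\ll\lambda\le10\log(d/\mu)$, and that no estimator has a better exponent. NNM reaches error $\epsilon$ from $O(\mu rd\log(r/\epsilon))$ entries, with no $\log d$ factor and no dependence on the condition number. The exact recovery theorem of Ding and Chen, and its recent order-optimal refinement, correspond to the case in which no row or column fails the test.
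\end{abstract}

\section{Introduction}

In matrix completion one sees a random set $\Omega$ of entries of a rank-$r$ matrix $M^*\in\R^{d_1\times d_2}$ and wishes to fill in the others. The basic convex method is nuclear norm minimization (NNM)~\cite{CR}:
\begin{equation}\label{nnm}
\mbox{minimize}_{X\in\R^{d_1\times d_2}}\ \nuc X\quad\mbox{subject to}\quad\Pi_\Omega(X)=\Pi_\Omega(M^*),
\end{equation}
where $\Pi_\Omega$ sets the unobserved entries to zero. For a $\mu$-incoherent $d$-by-$d$ matrix, Ding and Chen~\cite[Theorem 2]{DC} proved that \eqref{nnm} returns $M^*$ from $O(\mu r\log(\mu r)\,d\log d)$ entries. Hariri~\cite{Har} and Yan et al.~\cite{Yan} have since lowered this to $O(\mu rd\log d)$, the optimal order for exact recovery~\cite{CT}.

The factor $\log d$ is forced by the few worst-sampled rows. With fewer samples these rows are lost, and the theorems above say nothing about the solution of~\eqref{nnm}. Since the program couples all the entries, a few bad rows could conceivably spoil the whole solution. We show that they do not, and we determine the resulting error exponent.

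\subsection{Our contributions}

Write the sampling probability as $p=\lambda\mu r/d$. We call a row or column \emph{starved} if its observed entries carry less than a constant amount of information about some singular direction (Definition~\ref{def:starved}). On average a row carries $\lambda$ units in every direction.

\paragraph{A local error bound.} If $\lambda\gtrsim\log(2r)$, then every solution $\Mh$ of \eqref{nnm} satisfies
\[
\fro{\Mh-M^*}^2\lesssim\op{M^*}^2\times(\text{total leverage of the starved rows and columns});
\]
see Theorem~\ref{thm:main}. The hypothesis is that of Ding and Chen with the factor $\log d$ deleted and with $\log(\mu r)$ reduced to $\log(2r)$. When $\lambda\gtrsim\log d$ nothing is starved, and we obtain exact recovery.

\paragraph{The sharp exponent.} Below the exact recovery threshold, the mean squared error of NNM decays as $e^{-(1-o(1))\lambda}$, and the constant $1$ is minimax optimal (Theorem~\ref{thm:minimax}). NNM also adapts to the instance. On matrices with well-spread singular vectors its exponent can be close to $pd$, which is $\mu r$ times the worst-case exponent (Theorem~\ref{thm:instance}).

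\subsection{Discussion}

These results concern the program \eqref{nnm} itself. It is not told $r$ or $\mu$, and it involves no trimming, entrywise constraint or extra regularizer. All trimming takes place in the analysis.

Our results have two limitations. They do not cover $\lambda\ll\log r$, where the minimax squared error exceeds $\op{M^*}^2$. Also, our upper and lower bounds differ by a factor polynomial in $r$ and $\lambda$, whose degree we have not tried to reduce. The exponent is therefore sharp only when $\lambda\gg\log(2r)$.

\paragraph*{Paper Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:idea} explains the technique. Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs, with the probabilistic lemmas proved in the appendices.

\section{Related work and comparison}\label{sec:related}

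Exact recovery by NNM is studied in \cite{CR,CT,Gross,Recht,Chen,DC,Har,Yan}, and nonconvex methods now come within logarithmic factors of it~\cite{CLY}. All these results require at least order $\log d$ observations per row.

Less is known when the number of observations per row is bounded. For bounded $\mu$ and $r$, the trimmed spectral method of \cite{KMO} reaches squared error $\epsilon$ from $O(d/\epsilon)$ entries. The closest earlier result is that of Gamarnik, Li and Zhang~\cite{GLZ}, who reach it from $O(d\log^2(1/\epsilon))$ entries under standard incoherence. They use a thresholded form of alternating minimization, sample from a union of random regular graphs, and pay polynomially for $\mu$, $r$ and the condition number. For block models and synchronization, Fei and Chen~\cite{FC} showed that a semidefinite relaxation attains the optimal error exponent. Theorem~\ref{thm:minimax} is an analogue for matrix completion.

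Our proof borrows the following ideas.
\begin{enumerate}
\item The first stage of our certificate is an averaged form of the golfing scheme~\cite{Gross}. The averaging, the use of a separate batch size for each degree, and the norm in Lemma~\ref{lem:moment} are due to Yan et al.~\cite{Yan}, and the choice of moments goes back to \cite{CT}. We adapt their construction to the Bernoulli batches of \cite{CLMW}.
\item Regularizing a sparse random matrix by deleting or reweighting vertices is classical \cite{FO,KMO,LLV}. We need a version for general variance profiles with an exponentially small correction (Lemma~\ref{lem:bern}). Its proof combines the Golden--Thompson method~\cite{AW}, barrier potentials \cite{BSS,Chr} and the idea of intrinsic dimension~\cite{Min}.
\item The closure in Lemma~\ref{lem:closure} resembles the core construction of \cite{AK}. Building a dual witness from an assignment of edges to vertices is familiar from LP decoding~\cite{Fel}. Inequality~\eqref{gentle} is a form of the gentle measurement lemma~\cite{Win}. Our lower bounds use the missed-row argument of \cite{CT}, with random signs as in \cite{Har}.
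\end{enumerate}

\section{Problem setup and main theorems}\label{sec:main}

\paragraph*{Notations}
We write $|y|$ for the Euclidean norm of a vector, and $\op\cdot$, $\fro\cdot$, $\nuc\cdot$ for the operator, Frobenius and nuclear norms. The letters $c,C$ denote positive universal constants that may change between occurrences. Let $M^*=U\Sigma V^T$ be the rank-$r$ SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $d:=\min\{d_1,d_2\}$.

\subsection{Matrix completion setup}

A \emph{line} is a row or a column, and $\cV$ is the set of all $d_1+d_2$ lines. The \emph{leverage} of row $i$ is $\ell_i:=|U_{i\cdot}|^2$, and that of column $j$ is $\ell_j:=|V_{j\cdot}|^2$. For $S\subseteq\cV$ we put $\ell(S):=\sum_{v\in S}\ell_v$, so that $\ell(\cV)=2r$.

\begin{dfn}[Incoherence]
$M^*$ is $\mu$-incoherent if $\ell_i\le\mu r/d_1$ for all rows $i$ and $\ell_j\le\mu r/d_2$ for all columns $j$.
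\end{dfn}

\begin{mdl}\label{model}
The matrix $M^*$ is fixed and $\mu$-incoherent, and the indicators $\delta_{ij}:=\mathbf 1\{(i,j)\in\Omega\}$ are independent with mean $p\in(0,1]$.
\end{mdl}

We use throughout the quantities
\[
\ell:=\frac{\mu r}{d},\qquad\lambda:=\frac p\ell,\qquad n:=\frac d\mu=\frac r\ell,\qquad z_i:=\frac{U_{i\cdot}^T}{\sqrt\ell},\qquad z_j:=\frac{V_{j\cdot}^T}{\sqrt\ell}.
\]
Thus $z_v\in\R^r$ and $|z_v|\le1$. We view $\Omega$ as a bipartite graph on $\cV$ and write $u\sim v$ for adjacency. The matrix
\[
F_v:=\sum_{u\sim v}z_uz_u^T
\]
depends only on the sample in line $v$, and $\E F_v=\lambda I$.

\begin{dfn}[Starved lines]\label{def:starved}
Let $K:=10^5$. A line $v$ is starved if $F_v$ has an eigenvalue smaller than $K$. The set of starved lines is denoted by $B$.
\end{dfn}

\subsection{Analysis of nuclear norm minimization}

\begin{thm}\label{thm:main}
There are universal constants $C_0,c_0>0$ for which the following holds under Model~\ref{model}. If $p\ge C_0\,\mu r\log(2r)/d$, then with probability at least $1-\pi$, where $\pi:=\min\{n^{-10},e^{-c_0\lambda}\}$, every minimizer $\Mh$ of \eqref{nnm} satisfies
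\begin{equation}\label{main}
\fro{\Mh-M^*}\le40\,\sigma_1\sqrt{\ell(B)}.
\end{equation}
\end{thm}

We prove this theorem in Section~\ref{sec:proof1}. By the matrix Chernoff bound (Lemma~\ref{lem:chernoff}), for $\lambda\ge K$ and each line $v$,
\begin{equation}\label{starve}
\Prob(v\in B)\le r(e\lambda/K)^Ke^{-\lambda}.
\end{equation}
Hence $M^*$ is the unique minimizer with probability at least $1-\pi-(d_1+d_2)r\lambda^Ke^{-\lambda}$. Taking $\lambda\ge C\log(d_1+d_2)$ gives back \cite[Theorem 2]{DC} and the Bernoulli recovery guarantees of \cite{Har,Yan}.

The next theorem covers smaller $\lambda$. Its upper bound, like that of Theorem~\ref{thm:instance}, holds for any rule that selects a minimizer.

\begin{thm}\label{thm:minimax}
Let $\mathcal M$ be the class of $\mu$-incoherent rank-$r$ matrices in $\R^{d_1\times d_2}$ with $\sigma_1\le1$.
\begin{enumerate}
\item[(a)] If $\lambda\ge C_0\log(2r)$, then NNM satisfies
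\[
\sup_{M^*\in\mathcal M}\E\fro{\Mh-M^*}^2\le r^2\lambda^Ke^{-\lambda}+4r^2\pi.
\]
\item[(b)] Suppose that $p\le1/2$, and that either $2\le\mu\le d/r$ or both $d_1/(\mu r)$ and $d_2/(\mu r)$ are integers. Then every estimator $\check M$ satisfies
\[
\sup_{M^*\in\mathcal M}\E\fro{\check M-M^*}^2\ge\tfrac13\,r\,e^{-(1+p)\lambda}.
\]
\end{enumerate}
In particular, let $\mu$ be as in (b), let $\lambda/\log(2r)\to\infty$, and let $\lambda\le10\log n$. Then the worst-case risk of NNM and the minimax risk are both $e^{-(1+o(1))\lambda}$.
\end{thm}

Since \eqref{main} refers to the starved lines of the given instance, it yields more on easier instances. Let $m_0$ be the smallest number of nonzero coordinates of a nonzero vector in the row space or the column space of $M^*$. For $\tau\in(0,1]$, let $m_\tau$ be the largest integer such that, for every unit vector $y\in\R^r$, at least $m_\tau$ rows and at least $m_\tau$ columns $v$ have $\ip{z_v}y^2\ge\tau$. By compactness, $m_\tau=m_0$ for all small $\tau$.

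\begin{thm}\label{thm:instance}
\begin{enumerate}
\item[(a)] If $\lambda\ge C_0\log(2r)$ and $pm_\tau\ge1$, then NNM satisfies
\[
\E\fro{\Mh-M^*}^2\le\sigma_1^2\Big(10^4\,r\,(5/\sqrt\tau)^r(pm_\tau)^{4K/\tau}e^{-pm_\tau}+4r^2\pi\Big).
\]
\item[(b)] Transposing if necessary, let $y$ be a unit vector with $m_0$ nonzero coordinates in the row space. Every estimator has mean squared error at least $\sigma_r^2(1-p)^{m_0}$ on some matrix obtained from $M^*$ by reflecting a subset of the rows in the hyperplane $y^\perp$. All these matrices have rank at most $r$.
\end{enumerate}
\end{thm}

\subsubsection{Discussion and comparison}

Take $d_1=d_2$, $\sigma_1=1$ and $\epsilon\le1/10$. By Theorem~\ref{thm:minimax}, NNM reaches mean squared error $\epsilon$ from $O(\mu rd\log(r/\epsilon))$ entries, and under the conditions of part (b) this order is necessary. If $\epsilon\to0$ with $r=\epsilon^{-o(1)}$ and $\epsilon\ge n^{-9}$, the necessary and sufficient number is $(1+o(1))\mu rd\log(1/\epsilon)$. Table~\ref{tab} compares these bounds with earlier ones.

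\begin{table}[h]
\centering
\begin{tabular}{r|l|l}
\hline
Work & Entries for squared error $\epsilon$ & Remarks\\
\hline\hline
\cite{Chen} & $O(\mu rd\log^2d)$ & NNM, exact\\
\cite{DC} & $O(\mu r\log(\mu r)\,d\log d)$ & NNM, exact\\
\cite{Har,Yan} & $O(\mu rd\log d)$ & NNM, exact\\
\cite{KMO} & $O(d/\epsilon)$ & bounded $\mu,r$\\
\cite{GLZ} & $O(d\log^2(1/\epsilon))$ & bounded $\mu,r,\sigma_1/\sigma_r$; regular graphs\\
\textbf{This paper} & $O(\mu rd\log(r/\epsilon))$ & NNM\\
\textbf{This paper} & $(1+o(1))\,\mu rd\log(1/\epsilon)$ & NNM; $r=\epsilon^{-o(1)}$, $\epsilon\ge n^{-9}$\\
\hline
Lower bound & $(1+p)^{-1}\mu rd\log(r/(3\epsilon))$ & any estimator\\
\hline
\end{tabular}
\caption{Sample complexity for $d$-by-$d$ matrices of unit operator norm.}\label{tab}
\end{table}

To illustrate Theorem~\ref{thm:instance}, fix any nonzero $d_0$-by-$d_0$ matrix, and form $M^*$ by repeating each row and each column $k$ times. Then $m_\tau=m_0$ for some $\tau$ independent of $k$. As $pk\to\infty$ with $pm_0\le10\log n$, the bounds in (a) and (b) are both $\sigma_1^2e^{-(1+o(1))pm_0}$. For a generic seed matrix of rank $r$ we have $pm_0=(1-\frac{r-1}{d_0})\,pd$.

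\section{Local repair analysis of dual certificates}\label{sec:idea}

This section is an informal guide to the proof. An exact certificate is a matrix $Y$ supported on $\Omega$, close to $UV^T$ in operator norm, that satisfies one balance equation for each line:
\[
\sum_{u\sim v}Y_{vu}z_u=z_v.
\]
For bounded $\lambda$ some of these equations have no solution. We aim to confine the imbalance to the starved lines.

\subsection{A rough certificate}

Global concentration arguments give a certificate that is nearly balanced outside an $e^{-c\lambda}$ fraction of the lines. The constant $c$ is small, so this exceptional set is much larger than $B$. We use only the fact that it is small enough to span very few edges.

\subsection{Repair}

On such a set the edges can be shared out so that each line owns only a bounded number of them, counted with leverage weights. A line that is not starved can cancel its imbalance using edges owned by its neighbors. Each neighbor then inherits an imbalance of relative size $O(1/K)$. We iterate, and leave in place whatever lands on a starved line or has become tiny. This step is deterministic and uses the whole sample, which is why no constant is lost in the exponent.

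\subsection{From the certificate to the error}

A tiny imbalance remains on every line, and in Euclidean norm it may still dominate the contribution of $B$. We absorb it by bounding the tangent part of the error in a weighted $\ell_1$ norm. The proof of that bound uses the repair step a second time.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

\paragraph*{Proof outline}
Part 1 identifies an event of probability at least $1-\pi$, and the remaining parts are deterministic. Part 2 proves the repair inequality. Part 3 derives the $\ell_1$ bound. Part 4 trims the certificate and concludes.

\subsection{Preliminaries}

Every minimizer vanishes on the zero lines of $M^*$. Indeed, zeroing such a line keeps feasibility and increases no singular value, and it lowers the Frobenius norm unless the line was already zero. We may therefore delete these lines, keeping the values of $\ell,\lambda,n$. This changes neither $\ell(B)$ nor the remaining matrices $F_v$. From now on we use only that $0<\ell_v\le\ell$; the dimensions play no further role.

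Give line $v$ the \emph{weight} $w_v:=|z_v|^2\in(0,1]$, and put $w(S):=\sum_{v\in S}w_v=\ell(S)/\ell$. The rows have total weight $n$, as do the columns, and $pn=\lambda r$. Since $\lambda\ge C_0\log(2r)$ with $C_0$ large, any fixed polynomial in $\lambda$ and $r$ can be absorbed into $e^{-c\lambda}$ by decreasing $c$.

Let $W:=UV^T$. Let $\PT(Z):=ZVV^T+UU^TZ(I-VV^T)$ be the projection onto the tangent space $\mathcal T$, and let $\PTp(Z):=(I-UU^T)Z(I-VV^T)$. For a matrix $Z$ we denote by $\widetilde Z:=\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$ its dilation, indexed by $\cV$.

A \emph{field} $x$ assigns a vector $x_v\in\R^r$ to each line. We regard it as a $\cV$-by-$r$ matrix with blocks $x_\row$ and $x_\col$. Thus $z$ is a field, and $\widetilde Wz=z$. For a scalar function $\omega$ on $\cV$, we write $\omega x$ for the field $(\omega_vx_v)$. Define
\[
\|x\|_{1,S}:=\sum_{v\in S}|z_v||x_v|,\qquad\|x\|_1:=\|x\|_{1,\cV},\qquad(\Gamma x)_{ij}:=\ip{x_i}{z_j}+\ip{z_i}{x_j}.
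\]
Then $\ip Z{\Gamma x}=\ip{\widetilde Zz}x$ for every matrix $Z$. The kernel of $\Gamma$ consists of the fields
\begin{equation}\label{gauge}
\gamma_\row=z_\row R^T,\qquad\gamma_\col=-z_\col R,\qquad R\in\R^{r\times r}.
\end{equation}
The \emph{canonical field} of a matrix $D$ is given by $x_\row:=\sqrt\ell\,DV$ and $x_\col:=\sqrt\ell\,(I-VV^T)D^TU$. It satisfies
\begin{equation}\label{canon}
\Gamma x=\PT(D),\qquad\fro x^2=\ell\fro{\PT(D)}^2,\qquad z_\col^Tx_\col=0,\qquad z_\row^Tx_\row=U^TDV.
\end{equation}
A field $y\perp\ker\Gamma$ has the least norm among the preimages of $\Gamma y$. Comparing it with the canonical field of $\Gamma y$ gives
\begin{equation}\label{gap}
p\fro{\Gamma y}^2\ge\lambda\fro y^2\qquad\text{for all }y\perp\ker\Gamma.
\end{equation}

\subsection{Part 1: The good event}

The next three lemmas are proved in Appendix~\ref{app:A}. In the first two, $c_1>0$ is a universal constant that does not depend on $C_0$, provided $C_0$ is large.

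\begin{lem}\label{lem:rigid}
With probability at least $1-e^{-c_1\lambda}$, there is a set $S_0\subseteq\cV$ with $w(S_0)\le ne^{-c_1\lambda}$ such that
\begin{align}
&\tfrac34\lambda I\preceq F_v\preceq2\lambda I&&\text{for all }v\notin S_0,\label{R1}\\
&\sum_{(i,j)\in\Omega}(\Gamma y)_{ij}^2\ge p\fro{\Gamma y}^2-\tfrac\lambda2\fro y^2&&\text{for all fields $y$ vanishing on }S_0.\label{R2}
\end{align}
\end{lem}

\begin{lem}\label{lem:rough}
With probability at least $1-e^{-c_1\lambda}$, there is a matrix $Y$ supported on $\Omega$ with
\begin{equation}\label{R3}
\op{Y-W}\le\tfrac18,\qquad\fro{\PT(Y)-W}\le e^{-c_1\lambda}.
\end{equation}
\end{lem}

Put $\Lambda:=e^{c_1\lambda/3000}$ and $\bar n:=\max\{n,\Lambda\}$. We take $C_0$ so large that $\Lambda\ge\lambda r\ge\lambda\ge10^6$. We also set $c_0:=c_1/300$, so that $\pi=\bar n^{-10}$. Call a pattern $\Omega$ \emph{sparse} if
\[
\ed(S):=\sum_{(i,j)\in\Omega:\ i,j\in S}w_iw_j\le5w(S)\qquad\text{whenever }w(S)\le n\Lambda^{-2}.
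\]

\begin{lem}\label{lem:sparse}
$\Omega$ is sparse with probability at least $1-\bar n^{-12}$.
\end{lem}

The failure probability $e^{-c_1\lambda}$ is too large for a sharp exponent. We reduce it by allowing the pattern to be modified near a few lines.

\begin{prop}\label{prop:good}
With probability at least $1-\pi$, the pattern $\Omega$ is sparse, and there are a sparse pattern $\Omega'$, a set $S_0$ with $w(S_0)\le n\Lambda^{-60}$, and a matrix $Y$ supported on $\Omega'$ such that:
\begin{enumerate}
\item[(i)] $\Omega$ and $\Omega'$ agree on all pairs $(i,j)$ with $i,j\notin S_0$;
\item[(ii)] \eqref{R1}, \eqref{R2} and \eqref{R3} hold with $\Omega'$ in place of $\Omega$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\mathcal A$ be the family of patterns that satisfy the conclusions of Lemmas~\ref{lem:rigid}--\ref{lem:sparse}. Then $\Prob(\Omega\notin\mathcal A)\le2\Lambda^{-3000}+\bar n^{-12}\le1/2$. If $n\le\Lambda^{242}$, this probability is at most $\pi$, and we take $\Omega'=\Omega$.

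Suppose that $n>\Lambda^{242}$, and define
\[
f(\Omega):=\min_{\Omega'\in\mathcal A}\sum_{(i,j)\in\Omega\triangle\Omega'}\min\{w_i,w_j\}.
\]
Reveal the $\delta_{ij}$ one at a time. The martingale increments of $f$ have the form $(\delta_{ij}-p)g_{ij}$, where $g_{ij}$ is determined by the past and $g_{ij}^2\le w_iw_j\le1$. Hence $\E e^{\theta(f-\E f)}\le e^{\theta^2pn^2}$ for $|\theta|\le1$. For $\theta\in[0,1]$, applying this at $-\theta$ and using $\Prob(f=0)\ge1/2$ gives $e^{\theta\E f}\le2e^{\theta^2pn^2}$. Therefore $\Prob(f\ge m)\le2e^{2\theta^2pn^2-\theta m}$. With $m=n\Lambda^{-60}/2$ and $\theta=m/(4pn^2)$, we obtain
\[
\Prob(f\ge m)\le2\exp(-n\Lambda^{-121}/32)\le2e^{-\sqrt n/32}\le n^{-11}.
\]
When $f<m$, let $\Omega'$ attain the minimum. Add to its set $S_0$ the lighter endpoint of each pair in $\Omega\triangle\Omega'$. This gives (i) and preserves (ii). Finally, intersect with the event of Lemma~\ref{lem:sparse}.
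\end{proof}

For the rest of this section we work on the event of Proposition~\ref{prop:good}.

\subsection{Part 2: The repair inequality}

\begin{lem}\label{lem:closure}
In a sparse pattern, every set $S$ with $w(S)\le n\Lambda^{-3}$ has a superset $\bar S$, called its closure, with the following properties.
\begin{enumerate}
\item[(a)] $w(\bar S)\le2w(S)$, and for each $v\notin\bar S$ the neighbors of $v$ in $\bar S$ have total weight at most $10$.
\item[(b)] Each edge meeting $\bar S$ can be assigned to one of its endpoints, called its owner, so that for every line the opposite endpoints of the edges it owns have total weight at most $10$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Starting from $S$, repeatedly add a line whose neighbors in the current set weigh more than $10$. If $w(S)\le10$, nothing is added. Otherwise, suppose that the weight exceeds $2w(S)$ at some step, and let $S'$ be the first such set. Then $w(S')\le2w(S)+1\le n\Lambda^{-2}$, while $\ed(S')>10(w(S')-w(S))\ge5w(S')$. This contradicts sparsity.

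(b) Assign each edge leaving $\bar S$ to its outer endpoint. For every nonempty $S'\subseteq\bar S$,
\[
\sum_{v\in S'}w_v\sum_{u\in S',\,u\sim v}w_u=2\ed(S')\le10w(S'),
\]
so some $v\in S'$ has neighbors of total weight at most $10$ in $S'$. Begin with $S'=\bar S$, give such a line all its edges inside $S'$, remove it, and repeat.
\end{proof}

Let $\bar S_0$ be the closure of $S_0$ in $\Omega'$. By (i) and \eqref{R1}, each $v\notin\bar S_0$ has $F_v\succeq(\frac34\lambda-10)I\succeq KI$ in the pattern $\Omega$. Hence $B\subseteq\bar S_0$, and
\begin{equation}\label{Bsmall}
\beta^2:=\ell(B)\le2r\Lambda^{-60}\le\Lambda^{-58}.
\end{equation}

\begin{lem}[Repair]\label{lem:repair}
Let the field $x$ and the matrix $L$ satisfy $\Pi_\Omega(\Gamma x+L)=0$. Then for every $S\subseteq\cV$,
\[
\|x\|_{1,S}\le\tfrac1{24}\nuc L+2\|x\|_{1,B}+2\Lambda^2\sqrt{w(S)/n}\;\|x\|_1.
\]
\end{lem}

\begin{proof}
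Put $\rho:=\sqrt{10/(K-10)}\le1/96$.

\emph{One step.} Let $\omega\ge0$ be supported on a set $A$ with $A\cap B=\emptyset$ and $w(A)\le n\Lambda^{-4}$. We claim that there is $\omega'\ge0$ with
\begin{equation}\label{step}
\|\omega'\|_\infty\le\rho\|\omega\|_\infty,\qquad\fro{\omega'z}\le\rho\fro{\omega z},\qquad\|\omega x\|_1\le2\rho\|\omega\|_\infty\nuc L+\|\omega'x\|_1.
\end{equation}
Apply Lemma~\ref{lem:closure} to $A$ in $\Omega$. For $v\in A$, let $N_v$ be the set of neighbors $u$ that own the edge $uv$. Since $v$ is not starved, $G_v:=\sum_{u\in N_v}z_uz_u^T\succeq(K-10)I$. Choose a unit vector $\nu_v$ with $\ip{\nu_v}{x_v}=|x_v|$. Set $y_{vu}:=|z_v|\,z_u^TG_v^{-1}\nu_v$ for $v\in A$ and $u\in N_v$, and $y_{vu}:=0$ otherwise. For $v\in A$ we have
\[
\sum_uy_{vu}z_u=|z_v|\nu_v,\qquad\sum_uy_{vu}^2\le\frac{w_v}{K-10},\qquad|y_{vu}|\le\frac{|z_v||z_u|}{K-10}.
\]
For each $u$, the lines $v$ with $y_{vu}\ne0$ have total weight at most $10$. By Cauchy--Schwarz, for any vector $a\in\R^\cV$,
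\begin{equation}\label{ynorm}
\sum_u\Big(\sum_v|a_v||y_{vu}|\Big)^2\le10\sum_v\frac{a_v^2}{w_v}\sum_uy_{vu}^2\le\rho^2|a|^2.
\end{equation}
In particular $\op y\le\rho$. Define $\omega'_u:=|z_u|^{-1}\sum_v\omega_v|z_v||y_{vu}|$. The entrywise bound on $y$ gives $\omega_u'\le\rho^2\|\omega\|_\infty$, and \eqref{ynorm} with $a_v=\omega_v|z_v|$ gives the second inequality in \eqref{step}. For the third, the hypothesis on $x$ and $L$ yields, for $v\in A$,
\[
|z_v||x_v|=\sum_uy_{vu}\ip{x_v}{z_u}=-\sum_uy_{vu}\widetilde L_{vu}-\sum_uy_{vu}\ip{z_v}{x_u}.
\]
Multiply by $\omega_v$, sum over $v$, and use $\nuc{\widetilde L}=2\nuc L$. This proves \eqref{step}.

\emph{Iteration.} We may assume $S\ne\emptyset$. Let $\eta:=\Lambda^2\sqrt{w(S)/n}$ and $\omega^0:=\mathbf 1_S$. Suppose that $\|\omega^t\|_\infty\le2^{-t}$ and $\fro{\omega^tz}^2\le4^{-t}w(S)$. The set $A_t:=\{v\notin B:\omega^t_v>\eta2^{-t}\}$ then has weight at most $w(S)/\eta^2=n\Lambda^{-4}$. Let $\omega^{t+1}$ be the result of applying \eqref{step} to $\omega^t\mathbf 1_{A_t}$. It satisfies the same two bounds with $t+1$ in place of $t$, and
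\[
\|\omega^tx\|_1\le2^{-t}\big(2\rho\nuc L+\|x\|_{1,B}+\eta\|x\|_1\big)+\|\omega^{t+1}x\|_1.
\]
Summing over $t\ge0$ proves the lemma.
\end{proof}

\subsection{Part 3: An $\ell_1$ bound on the tangent error}

Fix a minimizer $\Mh$. Let $D:=\Mh-M^*$, let $L:=\PTp(D)$, and let $x$ be the canonical field of $D$. Then $\Gamma x+L=D$ vanishes on $\Omega$.

\begin{lem}\label{lem:l1}
We have $\|x\|_1\le\Lambda^{10}(\nuc L+\|x\|_{1,B})$.
\end{lem}

\begin{proof}
The set $\{v:|x_v|>\Lambda^6|z_v|\,\|x\|_1/n\}$ has weight at most $n\Lambda^{-6}$. Let $S$ be the closure in $\Omega'$ of its union with $S_0$, so that $w(S)\le4n\Lambda^{-6}$. Choose $\gamma\in\ker\Gamma$ to minimize $\fro{\mathbf 1_{S^c}(x-\gamma)}$, and put $x':=x-\gamma$ and $y:=\mathbf 1_{S^c}x'$. The normal equations give $y\perp\ker\Gamma$.

\emph{Outside $S$.} Let $\Omega_0$ be the set of edges of $\Omega'$ with no endpoint in $S$. By (i), $\Omega_0\subseteq\Omega$, so $\Gamma y=\Gamma x=-L$ on $\Omega_0$. By Lemma~\ref{lem:closure}(a), the other edges of $\Omega'$ contribute at most $10\fro y^2$ to the left side of \eqref{R2}. Thus \eqref{gap} and \eqref{R2} give
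\[
\Big(\frac\lambda2-10\Big)\fro y^2\le\sum_{\Omega_0}|(\Gamma x)_{ij}|\,|L_{ij}|\le\frac{2\Lambda^6\|x\|_1}n\sum_{\Omega_0}\sqrt{w_iw_j}\,|L_{ij}|.
\]
Taking traces in \eqref{R1} shows that the $\Omega_0$-neighbors of any line weigh at most $2\lambda r\le2\Lambda$. By the Schur test with the vector $(\sqrt{w_v})$, any matrix with entries $\pm\sqrt{w_iw_j}$ on $\Omega_0$ and zero elsewhere has operator norm at most $2\Lambda$. The last sum is therefore at most $2\Lambda\nuc L$, and
\[
\|y\|_1^2\le2n\fro y^2\le8\Lambda^7\|x\|_1\nuc L.
\]

\emph{The kernel element.} Write $\gamma$ as in \eqref{gauge}. By \eqref{canon}, $z_\col^Tx'_\col=R/\ell$, so $\op R\le\ell\|x'\|_1$. Hence $\|\gamma\|_{1,A}\le\ell(A)\|x'\|_1$ for every $A\subseteq\cV$. In particular,
\[
\|x'\|_{1,B}\le\|x\|_{1,B}+\beta^2\|x'\|_1,\qquad\|x\|_1\le(1+2r)\|x'\|_1\le\Lambda\|x'\|_1.
\]

\emph{On $S$.} Lemma~\ref{lem:repair} applies to $x'$ and gives
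\[
\|x'\|_{1,S}\le\nuc L+2\|x\|_{1,B}+(2\beta^2+4/\Lambda)\|x'\|_1.
\]
The last coefficient is at most $1/2$, so $\|x'\|_1\le2\|y\|_1+2\nuc L+4\|x\|_{1,B}$. Combining these bounds,
\[
\|x\|_1\le\sqrt{32\Lambda^9\|x\|_1\nuc L}+2\Lambda\nuc L+4\Lambda\|x\|_{1,B}.
\]
The square root is at most $\frac12\|x\|_1+16\Lambda^9\nuc L$, and the lemma follows.
\end{proof}

\subsection{Part 4: Trimming the certificate and completing the proof}

To apply Lemma~\ref{lem:repair}, we need a certificate supported on $\Omega$ whose imbalance is bounded on every line.

\begin{lem}\label{lem:trim}
There is a matrix $Y'$ supported on $\Omega$ such that $\op{Y'-W}\le1/4$ and the field $b:=z-\widetilde{Y'}z$ satisfies
\[
|b_v|\le3|z_v|\ \text{ for all }v,\qquad\fro b\le6\sqrt n\,\Lambda^{-30}.
\]
\end{lem}

\begin{proof}
Let $\eta:=2\sqrt n\,\Lambda^{-30}$, so that $\sqrt{w(S_0)}\le\eta/2$ and $\sqrt\ell\,\eta\le1/16$. By \eqref{R3}, the field $b^0:=z-\widetilde Yz$ has $\fro{b^0}\le\sqrt{2/\ell}\,e^{-c_1\lambda}\le\eta/8$. On the compact convex set $\mathcal K:=\{s\in[0,1]^\cV:\fro{(1-s)z}\le\eta\}$, define a continuous map $s\mapsto s'$ by
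\[
s'_v:=0\quad(v\in S_0),\qquad s'_v:=\frac{2|z_v|}{\max\{2|z_v|,\,|(\widetilde Y(sz))_v|\}}\quad(v\notin S_0).
\]
We check that $s'\in\mathcal K$. Write
\[
\widetilde Y(sz)=z-\widetilde W((1-s)z)-f,\qquad f:=b^0+(\widetilde Y-\widetilde W)((1-s)z),\qquad\fro f\le\eta/4.
\]
Row $v$ of $\widetilde W$ has norm $\sqrt\ell\,|z_v|$, so $|(\widetilde Y(sz))_v|\le\frac32|z_v|+|f_v|$. If $v\notin S_0$ and $s_v'<1$, it follows that $|z_v|\le2|f_v|$. Hence $\fro{(1-s')z}\le\sqrt{w(S_0)}+2\fro f\le\eta$.

By Brouwer's theorem the map has a fixed point $s$. Let $Y'_{ij}:=s_iY_{ij}s_j$, which is supported on $\Omega$ by (i). We have $\op{Y'-W}\le\frac18+2\sqrt\ell\,\eta\le\frac14$. Moreover $b=z-s\,\widetilde Y(sz)$, so $|b_v|\le3|z_v|$ because $s=s'$. Finally,
\[
\fro b\le\fro{(1-s)z}+\fro{\widetilde W((1-s)z)}+\fro f\le3\eta.\qedhere
\]
\end{proof}

We now bound $\Delta:=-\ip WD$ from both sides.

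\paragraph{Upper bound.} Let $S:=\{v:|b_v|>\Lambda^{-11}|z_v|\}$, so that $\sqrt{w(S)/n}\le6\Lambda^{-19}$. Lemmas~\ref{lem:repair} and~\ref{lem:l1} give
\begin{align*}
|\ip bx|&\le\Lambda^{-11}\|x\|_1+3\|x\|_{1,S}\\
&\le\tfrac18\nuc L+6\|x\|_{1,B}+(\Lambda^{-11}+36\Lambda^{-17})\|x\|_1\le\tfrac14\nuc L+7\|x\|_{1,B}.
\end{align*}
Since $\ip{Y'}D=0$,
\begin{equation}\label{upper}
\Delta=\ip{Y'-W}{\Gamma x+L}=-\ip bx+\ip{Y'-W}L\le\tfrac12\nuc L+7\|x\|_{1,B}.
\end{equation}

\paragraph{Lower bound.} Let $\Mh=\sum_k\hat\sigma_kf_kg_k^T$ be an SVD, and put $\alpha_k:=|(I-UU^T)f_k|$ and $\alpha_k':=|(I-VV^T)g_k|$. Then
\[
f_k^TWg_k\le\tfrac12|U^Tf_k|^2+\tfrac12|V^Tg_k|^2=1-\tfrac12(\alpha_k^2+\alpha_k'^2).
\]
By optimality, $\nuc\Mh\le\nuc{M^*}=\ip W{M^*}$. Therefore
\begin{equation}\label{gentle}
\tfrac12\sum_k\hat\sigma_k(\alpha_k^2+\alpha_k'^2)\le\nuc\Mh-\ip W\Mh\le\Delta.
\end{equation}
As $(I-UU^T)M^*$ and $M^*(I-VV^T)$ vanish, we deduce that
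\begin{equation}\label{offdiag}
\nuc L\le\sum_k\hat\sigma_k\alpha_k\alpha_k'\le\Delta,\qquad\fro{(I-UU^T)D}^2+\fro{D(I-VV^T)}^2\le2\Delta\op\Mh.
\end{equation}

\paragraph{Conclusion.} By Cauchy--Schwarz and \eqref{canon}, $\|x\|_{1,B}\le\sqrt{w(B)}\,\fro x\le\beta\fro D$. Hence \eqref{upper} and \eqref{offdiag} give $\nuc L\le\Delta\le14\beta\fro D$. By \eqref{canon}, Lemma~\ref{lem:l1} and \eqref{Bsmall},
\[
\fro{U^TDV}\le\|x\|_1\le15\Lambda^{10}\beta\fro D\le\tfrac12\fro D.
\]
Adding the remaining blocks of $D$, which are bounded in \eqref{offdiag}, we get
\[
\fro D^2\le\tfrac14\fro D^2+28\beta\fro D\,(\sigma_1+\fro D).
\]
Since $28\beta\le1/20$, this yields $\fro D\le40\beta\sigma_1$, which is \eqref{main}.\qed

\section{Proof of Theorems~\ref{thm:minimax} and~\ref{thm:instance}}\label{sec:proof2}

\subsection{Upper bounds}

Every minimizer satisfies $\fro{\Mh-M^*}\le2\nuc{M^*}\le2r\sigma_1$. Theorem~\ref{thm:main} and $\ell(\cV)=2r$ therefore give
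\begin{equation}\label{risk}
\E\fro{\Mh-M^*}^2\le\sigma_1^2\Big(3200\,r\max_v\Prob(v\in B)+4r^2\pi\Big).
\end{equation}
Inserting \eqref{starve} proves Theorem~\ref{thm:minimax}(a), because $3200(e/K)^K\le1$.

For Theorem~\ref{thm:instance}(a), take a $(\sqrt\tau/2)$-net of the unit sphere of $\R^r$ with at most $(5/\sqrt\tau)^r$ points. If $v$ is starved, there is a unit vector $y$ for which fewer than $4K/\tau$ neighbors $u$ have $|\ip{z_u}y|\ge\sqrt\tau/2$. For the nearest net point $y'$, fewer than $4K/\tau$ neighbors then have $|\ip{z_u}{y'}|\ge\sqrt\tau$. For fixed $y'$, this count dominates a $\mathrm{Bin}(m_\tau,p)$ variable $X$. With $a:=pm_\tau\ge1$,
\[
\Prob(X\le4K/\tau)\le a^{4K/\tau}\,\E a^{-X}\le a^{4K/\tau}e^{1-a}.
\]
A union bound over the net, together with \eqref{risk}, completes the proof.

\subsection{Lower bounds}

For Theorem~\ref{thm:minimax}(b), assume without loss of generality that $d_2=d$. Let $k_1:=\lceil d_1/(\mu r)\rceil$ and $k_2:=\lceil d_2/(\mu r)\rceil$. The hypothesis on $\mu$ ensures that $rk_1\le d_1$ and $rk_2\le d_2$. Let the columns of $U$ and $V$ be the normalized indicators of $r$ disjoint sets of sizes $k_1$ and $k_2$, respectively. Take $M^*=\diag(\varepsilon)UV^T\in\mathcal M$ with independent uniform signs $\varepsilon_i$.

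The support of a given nonzero row is unobserved with probability $(1-p)^{k_2}$. In that case its sign is independent of the data, so the expected squared error of any estimator on this row is at least the squared norm of the row. Summing over the rows, the risk averaged over $\varepsilon$ is at least
\[
r(1-p)^{k_2}\ge re^{-(1+p)pk_2}\ge re^{-(1+p)(\lambda+p)}\ge\tfrac13re^{-(1+p)\lambda}.
\]
In the regime of the last assertion of Theorem~\ref{thm:minimax}, we have $\pi\le e^{-\lambda}$, $r^2\lambda^K=e^{o(\lambda)}$ and $p=\lambda r/n\to0$. The two bounds therefore have the same exponent.

For Theorem~\ref{thm:instance}(b), apply the same argument to the matrices $M^*(I-yy^T)+\diag(\varepsilon)M^*yy^T$. The sign $\varepsilon_i$ is hidden with probability at least $(1-p)^{m_0}$, and it then costs $(M^*y)_i^2$. It remains to note that $|M^*y|\ge\sigma_r$.\qed

\appendix

\section{Proof of Lemmas in Section~\ref{sec:proof1}}\label{app:A}

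We use the auxiliary lemmas of Appendix~\ref{app:B}. Consider symmetric matrices on $\R^\cV\otimes\R^k$, with one block of size $k$ for each line. For $g\in\R^\cV$ let $D_g:=\diag(g)\otimes I_k$, and define
\begin{equation}\label{Psi}
\Psi_a(X):=\min\Big\{\sum_vw_vg_v:\ g\ge0,\ X\preceq aI+D_g\Big\}.
\end{equation}
This function is convex in $X$, nonincreasing in $a$, and satisfies $\Psi_{a+a'}(X+X')\le\Psi_a(X)+\Psi_{a'}(X')$. For $k=1$, the inequality $2|y_iy_j|\le\sqrt{w_j/w_i}\,y_i^2+\sqrt{w_i/w_j}\,y_j^2$ shows that
\begin{equation}\label{crude}
\Psi_0(\widetilde Z)\le2\sum_{i,j}\sqrt{w_iw_j}\,|Z_{ij}|.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rigid}}

Regard fields as vectors in $\R^\cV\otimes\R^r$, and let $(e_v)$ be the standard basis of $\R^\cV$. Define $X:=\sum_{i,j}X_{ij}$, where
\[
X_{ij}:=(p-\delta_{ij})\big[(e_i\otimes z_j)(e_j\otimes z_i)^T+(e_j\otimes z_i)(e_i\otimes z_j)^T\big].
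\]
Expanding the squares gives
\begin{equation}\label{expand}
p\fro{\Gamma y}^2-\sum_\Omega(\Gamma y)_{ij}^2=\sum_vy_v^T(\lambda I-F_v)y_v+y^TXy.
\end{equation}
We have $\op{X_{ij}}\le1$ and $\sum\E X_{ij}^2\preceq\lambda D_w$. The latter matrix has norm at most $\lambda$ and trace $2\lambda rn$. Lemma~\ref{lem:bern} with $k=r$, $a=\lambda/8$ and $\theta=1/64$ gives $\E\Psi_{\lambda/8}(X)\le\lambda rn\,e^{-\lambda/1024}$.

Let $g$ attain $\Psi_{\lambda/8}(X)$, and let $S_0$ consist of the lines that violate \eqref{R1} or have $g_v>\lambda/8$. By Lemma~\ref{lem:chernoff}, a given line violates \eqref{R1} with probability at most $2re^{-\lambda/32}$. Hence $\E w(S_0)\le ne^{-c\lambda}$. If $y$ vanishes on $S_0$, each of the two terms on the right side of \eqref{expand} is at most $\frac\lambda4\fro y^2$. Markov's inequality for $w(S_0)$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:rough}}

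Let $h:=\lfloor c_2\lambda\rfloor$, where $c_2\le1/8$ satisfies $C_1\sqrt{2c_2}\le1/16$ and $C_1$ is the constant of Lemma~\ref{lem:moment}.

\paragraph{Averaged golfing.}
For each $m\le h$, realize $\Omega$ as the union of $m$ independent Bernoulli patterns $\Omega_{m,1},\dots,\Omega_{m,m}$ of rate $p_m:=1-(1-p)^{1/m}\ge p/m$. For $1\le t\le m$, set
\[
\cH_{m,t}:=\mathcal I-p_m^{-1}\Pi_{\Omega_{m,t}},\qquad Z_{m,0}:=W,\qquad Z_{m,t}:=\PT\cH_{m,t}(Z_{m,t-1}),
\]
where $\mathcal I$ is the identity, and let $N_t:=\E[\cH_{m,t}(Z_{m,t-1})\mid\Omega]$.

The matrix $N_t$ does not depend on the choice of $m\ge t$. To see this, note that $\cH_{m,t}(Z_{m,t-1})$ is a multilinear polynomial in the variables $p_m^{-1}\mathbf 1\{(i,j)\in\Omega_{m,s}\}$, $s\le t$, with coefficients free of $m$. Given $\Omega$, the variables of different entries are independent. Any nonempty product of distinct variables of the entry $(i,j)$ has conditional mean $\delta_{ij}/p$, since it has mean one and vanishes when $\delta_{ij}=0$.

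The matrix $Y^0:=\sum_{t=1}^h\E[p_h^{-1}\Pi_{\Omega_{h,t}}(Z_{h,t-1})\mid\Omega]$ is supported on $\Omega$, and
\[
Y^0=Q-N,\qquad Q:=W+\sum_{t<h}\PT(N_t)\in\mathcal T,\qquad N:=\sum_{t\le h}N_t,\qquad\PT(Y^0)=W-\PT(N_h).
\]
Since $\fro{\PT(e_ie_j^T)}^2\le2\ell$, each step multiplies the expected squared Frobenius norm by at most $2\ell/p_m\le2h/\lambda\le1/4$. Together with Jensen's inequality, this gives
\begin{equation}\label{second}
\E\fro{\PT(N_t)}^2\le\E\fro{Z_{m,t}}^2\le4^{-t}r,\qquad\E\fro Q^2\le4r.
\end{equation}

\paragraph{Bounding $N_t$.}
Fix $t\le h$, and use the representation with $m=t$. Put $Z:=Z_{t,t-1}$, $q:=2h/t\ge2$ and $\tau:=4^{1-t}$. For the norm of Lemma~\ref{lem:moment} we have $\qn W^q\le3r/\ell=3n$, because $\fro W^2=r$, the lines of $W$ have norm at most $\sqrt\ell$, and its entries are at most $\ell$ in absolute value. Also $q\ell/p_t\le2c_2$. Applying that lemma $t-1$ times gives $\E\qn Z^q\le3n\tau^{2q}$.

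Form $Z'$ by zeroing the lines of $Z$ of norm larger than $\tau\sqrt\ell$ and the entries of absolute value larger than $\tau\ell$. Put $Z'':=Z-Z'$. By Cauchy--Schwarz on each zeroed line, and since $n\ell=r$,
\[
\sum_{i,j}\sqrt{w_iw_j}\,|Z''_{ij}|\le\sqrt r\,\tau^{1-q}\qn Z^q.
\]
If $t=1$ then $Z''=0$, and if $t\ge2$ then $\tau^q\le4^{-h}$. The operator $\cH:=\cH_{t,t}$ is independent of $Z$, and it multiplies each entry by a variable of mean absolute value at most $2$. So \eqref{crude} gives
\[
\E\Psi_0\big(\widetilde{\cH(Z'')}\big)\le12n\sqrt r\,4^{-h}.
\]

Given $Z$, the dilation of $\cH(Z')$ is a sum of independent centered matrices, one for each entry. Each has norm at most $\tau t/\lambda$. Their total variance matrix has norm at most $\tau^2t/\lambda$ and trace at most $2t\fro Z^2/p$. Apply Lemma~\ref{lem:bern} with $k=1$, $a=a_t:=2^{-t}/16$ and $\theta:=2^t\lambda/512$. Its hypotheses hold because $2^t\ge t$, $4^t\ge4t$ and $\theta a_t/2=2^{-14}\lambda$. Using \eqref{second}, we obtain
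\[
\E\Psi_{a_t}\big(\widetilde{\cH(Z')}\big)\le16\theta\cdot\frac{2t\,4^{1-t}r}p\,e^{-2^{-14}\lambda}\le ne^{-2^{-14}\lambda}.
\]
By convexity and subadditivity, $\E\Psi_{a_t}(\widetilde N_t)$ is at most the sum of the last two bounds. Since $\sum_ta_t\le1/16$, summing over $t$ gives $\E\Psi_{1/16}(\widetilde N)\le ne^{-c\lambda}$.

\paragraph{Rescaling.}
Let $g$ attain $\Psi_{1/16}(\widetilde N)$. Let $S_\row$ and $S_\col$ be the diagonal matrices with entries $s_v:=(1+16g_v)^{-1/2}$. Then $\op{S_\row NS_\col}\le1/16$. Put $\vartheta^2:=16\sum_v\ell_vg_v$, so that $\E\vartheta^2\le16re^{-c\lambda}$. Since $(1-s_v)^2\le(s_v^{-1}-1)^2\le16g_v$, each of
\[
(I-S_\row)U,\qquad(S_\row^{-1}-I)U,\qquad(I-S_\col)V,\qquad(S_\col^{-1}-I)V
\]
has Frobenius norm at most $\vartheta$. Set $Y:=S_\row Y^0S_\col$ and $\zeta:=\fro{\PT(N_h)}+(2+\op Q)\vartheta$. The identity
\[
YV-U=S_\row(Y^0V-U)-(I-S_\row)U-S_\row Q(I-S_\col)V+(S_\row NS_\col)(S_\col^{-1}-I)V
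\]
shows that $\fro{YV-U}\le\zeta$. By symmetry $\fro{Y^TU-V}\le\zeta$, so $\fro{\PT(Y)-W}\le2\zeta$.

Next, $\op{(I-UU^T)S_\row U}\le\vartheta$, and likewise for $V$. As $Q=UU^TQ+(I-UU^T)QVV^T$, it follows that $\op{\PTp(Y)}\le\frac1{16}+2\vartheta\op Q$. Hence $\op{Y-W}\le\frac1{16}+4\zeta$. By \eqref{second} and Cauchy--Schwarz, $\E\zeta\le e^{-c\lambda}$. Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Independently of $\Omega$, form a set $\mathcal R$ by including each line $v$ independently with probability $w_v$. Define
\[
\Xi:=\max_{I,J}\big\{|\Omega\cap(I\times J)|-4(|I|+|J|)-\Lambda p|I||J|\big\}\ge0,
\]
where $I$ ranges over the sets of rows in $\mathcal R$ and $J$ over the sets of columns in $\mathcal R$.

Fix $I,J$ and put $s:=|I|+|J|$. The expression in braces is nonpositive if $s\le16$. For $s\ge17$, define $\theta\ge1$ by $e^\theta:=\max\{\Lambda,n/(s\Lambda)\}$. Since $u_+\le e^{\theta u}$, the expected positive part of the expression is at most
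\[
\exp\big(p|I||J|(e^\theta-\theta\Lambda)-4\theta s\big)\le e^{s/4-4\theta s}.
\]
Here we used $|I||J|\le s^2/4$ and $pn\le\Lambda$. The expected number of $s$-element subsets of $\mathcal R$ is at most $(2n)^s/s!\le(2en/s)^s$. Also $e^{2\theta}\ge\max\{n/s,\Lambda^2\}\ge\bar n/s$. Therefore
\[
\E\,\Xi\le\sum_{s\ge17}(7e^{-2\theta})^s\le\sum_{s\ge17}(7s/\bar n)^{12}(7\Lambda^{-2})^{s-12}\le\bar n^{-12}.
\]
Thus $\E[\Xi\mid\Omega]\le1$ with probability at least $1-\bar n^{-12}$. On this event, take any $S$, choose $I\cup J=S\cap\mathcal R$, and average over $\mathcal R$. This gives
\[
\ed(S)\le4w(S)+\tfrac14\Lambda p\,w(S)^2+1.
\]
If $20\le w(S)\le n\Lambda^{-2}$, the right side is at most $5w(S)$. If $w(S)\le20$, then $\ed(S)\le w(S)^2/4\le5w(S)$.\qed

\section{Auxiliary lemmas}\label{app:B}

\subsection{Standard concentration and trace bounds}

\begin{lem}[Matrix Chernoff {\cite[Theorem 1.1]{Tropp}}]\label{lem:chernoff}
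Let $F$ be a sum of independent positive semidefinite $r$-by-$r$ matrices of norm at most $1$, with $\E F=\lambda I$. For $0<t\le\lambda$, the probability that $F$ has an eigenvalue at most $t$ is at most $re^{-\lambda}(e\lambda/t)^t$. For $t\ge\lambda$, the same bound holds for the probability of an eigenvalue at least $t$.
\end{lem}

\begin{lem}[Rosenthal--Pinelis {\cite[Theorem 4.1]{Pin}}]\label{lem:ros}
For independent centered random vectors $X_k$ in a Euclidean space and any $q\ge2$,
\[
\Big(\E\Big|\sum X_k\Big|^q\Big)^{1/q}\le C\sqrt q\Big(\sum\E|X_k|^2\Big)^{1/2}+Cq\Big(\sum\E|X_k|^q\Big)^{1/q}.
\]
\end{lem}

\begin{lem}[Golden--Thompson for Schatten norms {\cite[Section IX.3]{Bha}}]\label{lem:GT}
For symmetric $A,X$ and every integer $j\ge1$, $\tr e^{j(A+X)}\le\tr\big[(e^{A/2}e^Xe^{A/2})^j\big]$.
\end{lem}

\subsection{Technical lemmas for matrix completion}

The next lemma replaces the dimensional factor in the matrix Bernstein inequality by a diagonal correction of exponentially small mass. Recall the definition \eqref{Psi} of $\Psi_a$.

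\begin{lem}[Bernstein with a diagonal correction]\label{lem:bern}
Let $X_1,\dots,X_m$ be independent centered symmetric matrices on $\R^\cV\otimes\R^k$, each supported on the principal submatrix of two fixed blocks. Suppose that $\op{X_t}\le b$ and that $\mathsf V:=\sum_t\E X_t^2$ has norm at most $\mathsf v$. If
\[
0<\theta\le\min\Big\{\frac1{20b},\frac a{8\mathsf v}\Big\}\qquad\text{and}\qquad e^{\theta a/2}\ge4k,
\]
then $\E\Psi_a(\sum_tX_t)\le16\,\theta\,e^{-\theta a/2}\tr\mathsf V$.
\end{lem}

\begin{proof}
Let $\phi(u):=-\log(1-e^u)$, which is positive and convex on $u<0$. For symmetric $A$, define
\[
\Phi(A):=\min\Big\{\sum_vg_v+\tr\phi(A-D_g):\ g\ge0,\ A-D_g\prec0\Big\}.
\]
The sublevel sets of the objective are compact, so the minimum is attained. Fix a minimizer $g$, and put $A':=A-D_g$ and $G:=\phi'(A')=e^{A'}(I-e^{A'})^{-1}\succ0$. Increasing $g_v$ is feasible, so each diagonal block of $G$ has trace at most $1$. Thus the compression of $G$ to any two blocks has norm at most $2$.

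\emph{One increment.} Let $X$ be symmetric and supported on two blocks, with $\op X\le1/10$. Put $R:=e^X-I$, which has the same support, and $J:=G^{1/2}RG^{1/2}$. Then $\op J\le2\op R\le1/4$ and $\tr J^2\le2\tr(GR^2)$. Moreover,
\[
I-e^{A'/2}e^Xe^{A'/2}=(I-e^{A'})^{1/2}(I-J)(I-e^{A'})^{1/2}\succ0.
\]
Divide the inequality of Lemma~\ref{lem:GT} by $j$ and sum over $j$. The right side converges, so $A'+X\prec0$ and
\[
\tr\phi(A'+X)\le\tr\phi(A')-\log\det(I-J)\le\tr\phi(A')+\tr J+\tr J^2.
\]
The scalar inequality $e^u-1+2(e^u-1)^2\le u+3u^2$, valid for $|u|\le1/10$, now gives
\[
\Phi(A+X)\le\Phi(A)+\tr\big(G(X+3X^2)\big).
\]

\emph{Summing the increments.} Take $X=\theta X_t-4H$ with $H:=\theta^2\E X_t^2\preceq I/400$. Then $\op X\le1/10$ and $\E(X+3X^2)=-H+48H^2\preceq0$. Put $u_0:=-\theta a/2$ and
\[
A_m:=u_0I+\theta\sum_tX_t-4\theta^2\mathsf V.
\]
Adding the increments one at a time and using independence, we get $\E\Phi(A_m)\le\Phi(u_0I)\le\phi(u_0)\tr I$.

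Now let $g$ attain $\Phi(A_m)$. Since $A_m\prec D_g$ and $4\theta\mathsf v\le a/2$, we have $\sum_tX_t\preceq aI+D_{g/\theta}$. Let $\kappa:=\phi'(u_0)\le2e^{-\theta a/2}\le1/(2k)$. Bounding $\phi$ below by its tangent at $u_0$, and using $\kappa\tr D_g\le\frac12\sum_vg_v$, we find
\[
\Phi(A_m)\ge\tfrac12\sum_vg_v+\phi(u_0)\tr I+\kappa\tr\Big(\theta\sum_tX_t-4\theta^2\mathsf V\Big).
\]
Taking expectations gives $\E\sum_vg_v\le8\kappa\theta^2\tr\mathsf V$. As $w_v\le1$, the lemma follows.
\end{proof}

The last lemma is a Bernoulli version of the single-batch estimate of \cite{Yan}. We include a proof for completeness. For $q\ge2$, let
\[
\qn Z^q:=\ell^{-q/2}\Big(\sum_i|Z_{i\cdot}|^q+\sum_j|Z_{\cdot j}|^q\Big)+\ell^{1-q}\sum_{i,j}|Z_{ij}|^q.
\]

\begin{lem}\label{lem:moment}
Let $\bar\Omega$ be a Bernoulli pattern of rate $\bar p$, let $\cH:=\mathcal I-\bar p^{-1}\Pi_{\bar\Omega}$, and suppose that $\alpha:=q\ell/\bar p\le1$. There is a universal constant $C_1$ such that, for every fixed $Z$,
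\[
\E\qn{\PT\cH(Z)}^q\le(C_1\sqrt\alpha)^q\qn Z^q.
\]
\end{lem}

\begin{proof}
Write $X:=\cH(Z)$, so that $X_{ij}=\xi_{ij}Z_{ij}$ with independent centered $\xi_{ij}$ satisfying $\E\xi_{ij}^2\le1/\bar p$ and $|\xi_{ij}|\le1/\bar p$. Since $q\alpha^{q-1}\le2^q\alpha^{q/2}$, Lemma~\ref{lem:ros} gives, for any fixed vectors $a_{kj}$,
\[
\E\Big|\sum\xi_{kj}a_{kj}\Big|^q\le(C\sqrt\alpha)^q\,\Theta,\qquad\Theta:=\ell^{-q/2}\Big(\sum|a_{kj}|^2\Big)^{q/2}+\ell^{1-q}\sum|a_{kj}|^q.
\]
If $P$ is an orthogonal projection matrix with diagonal entries at most $\kappa$, then $\sum_kP_{ik}^2\le\kappa$ and $|P_{ik}|\le\kappa$. Together with Jensen's inequality, this shows that for all $y_k\ge0$,
\begin{equation}\label{proj}
\sum_i\Big(\sum_kP_{ik}^2y_k^2\Big)^{q/2}\le\kappa^{q/2}\sum_ky_k^q,\qquad\sum_{i,k}|P_{ik}|^qy_k^q\le\kappa^{q-1}\sum_ky_k^q.
\end{equation}

Row $i$ of $\PT(X)$ has norm at most $|e_i^TUU^TX|+|e_i^TXV|$. For the first term, $a_{kj}=(UU^T)_{ik}Z_{kj}e_j$. By \eqref{proj} and $\sum_j|Z_{kj}|^q\le|Z_{k\cdot}|^q$, the values of $\Theta$ sum over $i$ to at most $2\sum_k|Z_{k\cdot}|^q$. For the second term, the nonzero coefficients are $a_{ij}=Z_{ij}V_{j\cdot}$, and the values of $\Theta$ sum to at most $\sum_i|Z_{i\cdot}|^q+\ell^{1-q/2}\sum_{i,j}|Z_{ij}|^q$. Both totals are at most $2\ell^{q/2}\qn Z^q$. The columns are treated in the same way.

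For the entries of $\PT(X)$, apply \eqref{proj} to $P=\PT$, whose diagonal in the basis of matrix units is at most $2\ell$. The values of $\Theta$ then sum to at most $2^q\sum_{i,j}|Z_{ij}|^q$. Adding the three contributions proves the lemma.
\end{proof}

\end{document}
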